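\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of LMI Stability Conditions\\ for Coupled Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of two sufficient conditions, due to Wakaiki, for the
exponential $L^2$ stability of linear parabolic systems with a constant
coercive diffusion matrix, a bounded space-dependent reaction matrix, and zero
Dirichlet data. Both conditions are linear matrix inequalities built from an
approximation of the reaction matrix with known error bounds. The first applies
on bounded open sets and the second on triangulated polytopes. The proof
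evaluates the matrix inequalities at a single vector and differentiates the
Lyapunov function along time averages of the solution. It also shows that a
multiplier originally required to be diagonal may be any positive definite
matrix.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^m$ be bounded and open, and let the state
$z(x,t)\in\mathbb{R}^n$ obey the coupled parabolic system
\begin{equation}
\label{eq:PDE}
\begin{cases}
\partial_t z=A\Delta z+B(x)z & \text{in }\Omega\times(0,T]\\
z=0 & \text{on }\partial\Omega\times(0,T]\\
z(\cdot,0)=z^0 & \text{in }\Omega,
\end{cases}
\end{equation}
with a coercive matrix $A\in\mathbb{R}^{n\times n}$, a coefficient
$B\in L^\infty(\Omega)^{n\times n}$, and $z^0\in L^2(\Omega)^n$.
Wakaiki \cite{Wakaiki} approximated $B$ on a finite grid and found linear
matrix inequalities (LMIs) under which
\begin{equation}
\label{eq:V}
V(u):=\int_\Omega u(x)^\top P(x)u(x)\,dx
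\end{equation}
decays exponentially along the solutions. The weight $P$ is constant in
\cite[Theorem~3.3]{Wakaiki}. It is piecewise linear in the main result,
\cite[Theorem~4.6]{Wakaiki}, where $\Omega$ is a triangulated polytope.
Our aim is a simpler proof of these two theorems.

Weighted Lyapunov functions have been computed by semidefinite programming in
\cite{Valmorbida} and, for coupled 1-D equations with polynomial coefficients,
in \cite{Meyer}. Tests based on partial integral equations are available for
coupled 1-D systems in \cite{Peet} and for 2-D systems in \cite{Jagt}. In
\cite{Lee}, a weighted $L^2$ space yields exponential decay for scalar
equations with drift. These works treat other conditions, and the only earlier
proof of \cite[Theorem~4.6]{Wakaiki} that we know is the original one. That
proof uses three auxiliary lemmas, two Schur complements, and a weighted chain
rule for functions whose time derivative lies in $H^{-1}$.

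We keep the LMIs and the Lyapunov function of \cite{Wakaiki} and change the
argument in two ways. First, we evaluate all the vertex LMIs of a simplex at
the same vector and average the results. The slack variables cancel, and what
remains is the dissipation inequality for $V$. Second, we differentiate $V$
along time averages of the solution. These averages solve the same equation and
are continuously differentiable in $L^2$, so the ordinary product rule
suffices. No result of \cite{Wakaiki} is used.

The individual tools are known. Slack variables for polytopic uncertainty
appear in \cite{Peaucelle}, and their interpretation as multipliers of a linear
constraint is developed in \cite{Oliveira}. The time averages are those of
Steklov; see, e.g., \cite{LSU}. The Sobolev regularity of continuous piecewise
smooth functions is a basic fact of finite element theory \cite{Ciarlet}.
Following Arcak \cite{Arcak}, we apply Poincar\'e's inequality to a linear
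transform of the state, which removes the diagonality restriction imposed on a
multiplier in \cite{Wakaiki}.

Section~II defines weak solutions and reduces stability to a pointwise
inequality. We verify this inequality for constant $P$ in Section~III and for
piecewise linear $P$ in Section~IV. Section~V gives a system for which a
nondiagonal multiplier is needed.

\paragraph*{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix
norm, and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)^n$. The
relations $\succ$ and $\succeq$ are used only between symmetric matrices, and
$\star$ marks a block determined by symmetry. We abbreviate $L^2(\Omega)^n$ to
$L^2$. The closure of $C_0^\infty(\Omega)^n$ in $H^1(\Omega)^n$ is $H^1_0$, its
dual is $H^{-1}$, and their pairing is $\langle\cdot,\cdot\rangle$. We put
$\partial_j:=\partial/\partial x_j$, and sums over $j$ run from $1$ to $m$. The
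vector $\nabla u\in\mathbb{R}^{nm}$ is obtained by stacking
$\nabla u_1,\dots,\nabla u_n$. Hence, for $K\in\mathbb{R}^{n\times n}$ and
$v\in\mathbb{R}^m$, the Kronecker product satisfies
\begin{equation}
\label{eq:kron}
(\nabla w)^\top(K\otimes I_m)\nabla u=\sum_j(\partial_jw)^\top K\partial_ju,
\qquad
(K\otimes v^\top)\nabla u=\sum_j (v)_jK\partial_ju .
\end{equation}

\section{Preliminaries}

For $u,w\in H^1_0$, define
\[
q(u,w):=\sum_j(\partial_jw)^\top A\partial_ju-w^\top Bu,
\qquad
a(u,w):=\int_\Omega q(u,w)\,dx .
\]
The bilinear form $a$ is bounded on $H^1_0\times H^1_0$. By \eqref{eq:kron},
the following notion of solution is the one in \cite{Wakaiki}.

\begin{definition}[Weak solution]
A weak solution of \eqref{eq:PDE} is a function $z\in L^2(0,T;H^1_0)$ with
$z'\in L^2(0,T;H^{-1})$ such that $z(0)=z^0$ and
\begin{equation}
\label{eq:weak}
\langle z'(t),w\rangle=-a(z(t),w)
\qquad\forall w\in H^1_0,\ \text{a.e. }t\in[0,T].
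\end{equation}
\end{definition}

Every function with this regularity has a representative in $C([0,T];L^2)$
\cite[Sec.~5.9.2]{Evans}, and the values $z(t)$ always refer to it.

\begin{assumption}
\label{as:A}
The matrix $A$ is coercive, that is, $A+A^\top\succ0$.
\end{assumption}

A theorem of J.-L.~Lions \cite[Theorem~10.9]{Brezis} gives a unique weak
solution for each $z^0\in L^2$ whenever $a$ is bounded and
$a(u,u)\ge\mu\|u\|_{H^1}^2-C\|u\|_{L^2}^2$ on $H^1_0$ for some $\mu,C>0$.
This lower bound is immediate from Assumption~\ref{as:A}. We need the
assumption and Lions' theorem only to know that solutions exist.

\begin{definition}[Exponential stability]
We call \eqref{eq:PDE} exponentially stable with constants $M\ge1$ and
$\gamma>0$ if, for all $T>0$ and $z^0\in L^2$, every weak solution satisfies
$\|z(t)\|_{L^2}\le Me^{-\gamma t}\|z^0\|_{L^2}$ for all $t\in[0,T]$.
\end{definition}

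Throughout, $c>0$ is any constant for which Poincar\'e's inequality
$\|f\|_{L^2}\le c\|\nabla f\|_{L^2}$ holds for all scalar $f\in H^1_0(\Omega)$.
Such a constant exists because $\Omega$ is bounded
\cite[Corollary~9.19]{Brezis}. Given an $n\times n$ matrix $\Lambda\succ0$, set
\[
r(u):=u^\top\Lambda u-c^2\sum_j(\partial_ju)^\top\Lambda\partial_ju .
\]
Both theorems will follow from the next lemma.

\begin{lemma}
\label{lem:decay}
Let $\Lambda\succ0$ and $\epsilon,\delta_1,\delta_2>0$. Let
$P:\Omega\to\mathbb{R}^{n\times n}$ be measurable with
$\delta_1I_n\preceq P(x)\preceq\delta_2I_n$ on $\Omega$. Suppose that, for
every $u\in H^1_0$, we have $Pu\in H^1_0$ and
\begin{equation}
\label{eq:pointwise}
\epsilon\|u\|^2\le 2q(u,Pu)+r(u)\qquad\text{a.e. in }\Omega .
\end{equation}
Then \eqref{eq:PDE} is exponentially stable with constants
\begin{equation}
\label{eq:constants}
M=\sqrt{\delta_2/\delta_1},\qquad\gamma=\epsilon/(2\delta_2).
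\end{equation}
\end{lemma}

\begin{IEEEproof}
Poincar\'e's inequality for the entries of $\Lambda^{1/2}u$ gives
$\int_\Omega r(u)\,dx\le0$. Integrating \eqref{eq:pointwise}, we therefore get
$a(u,Pu)\ge\gamma V(u)$ for all $u\in H^1_0$.

For a weak solution $z$ and $0<h<T$, put
\[
z_h(t):=\frac1h\int_t^{t+h}z(s)\,ds\in H^1_0,\qquad 0\le t\le T-h .
\]
Since $z$ is continuous in $L^2$, the function $z_h$ is $C^1$ in $L^2$, with
$z_h'(t)=(z(t+h)-z(t))/h$. Integration of \eqref{eq:weak} over $[t,t+h]$ shows
that $(z_h'(t),w)=-a(z_h(t),w)$ for every $t$ and every $w\in H^1_0$. The
choice $w=Pz_h(t)$ yields
\[
\frac{d}{dt}V(z_h)=2(z_h',Pz_h)=-2a(z_h,Pz_h)\le-2\gamma V(z_h).
\]
Thus $V(z_h(t))\le e^{-2\gamma t}V(z_h(0))$. Letting $h\to0$, we obtain
$V(z(t))\le e^{-2\gamma t}V(z^0)$ for $t<T$, and for $t=T$ by continuity. The
bounds on $P$ turn this into the assertion.
\end{IEEEproof}

\section{Stability Analysis with Constant $P$}

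On a general bounded open set, $B$ is approximated by finitely many matrices.

\begin{assumption}
\label{as:cover}
The set $\Omega$ is the union of measurable sets $\Omega_1,\dots,\Omega_N$. For
each $k$, a matrix $B_k\in\mathbb{R}^{n\times n}$ and a number $\rho_k>0$ are
given with $\|B(x)-B_k\|\le\rho_k$ for a.e.\ $x\in\Omega_k$.
\end{assumption}

For diagonal $\Lambda$, the next statement is
\cite[Theorem~3.3]{Wakaiki}.\footnote{In \cite[(6b)]{Wakaiki}, the term $PA$ of
\eqref{eq:LMIb} is printed as $PA^\top$. The proof there uses $PA$.}

\begin{theorem}
\label{thm:constant}
Under Assumptions~\ref{as:A} and \ref{as:cover}, suppose that $n\times n$
matrices $P\succ0$, $\Lambda\succ0$ and numbers $\sigma_1,\dots,\sigma_N>0$
satisfy
\begin{subequations}
\label{eq:LMI}
\begin{align}
\label{eq:LMIa}
\begin{bmatrix}
\Lambda-\sigma_kI_n-B_k^\top P-PB_k & \rho_kP\\
\star & \sigma_kI_n
\end{bmatrix}&\succ0\qquad\forall k=1,\dots,N,\\
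\label{eq:LMIb}
A^\top P+PA-c^2\Lambda&\succeq0 .
\end{align}
\end{subequations}
Then \eqref{eq:PDE} is exponentially stable.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon>0$ be the least eigenvalue of the matrices in \eqref{eq:LMIa},
and let $u\in H^1_0$. Clearly $Pu\in H^1_0$. At a.e.\ point of $\Omega_k$, the
vector $d:=(B_k-B)u/\rho_k$ satisfies $\|d\|\le\|u\|$. Evaluating
\eqref{eq:LMIa} at $[u^\top\ d^\top]^\top$ gives
\[
\epsilon\|u\|^2\le u^\top\Lambda u-2(Pu)^\top Bu+\sigma_k(\|d\|^2-\|u\|^2)
\le u^\top\Lambda u-2(Pu)^\top Bu .
\]
Adding the nonnegative quantity
$\sum_j(\partial_ju)^\top(A^\top P+PA-c^2\Lambda)\partial_ju$ to the right-hand
side gives \eqref{eq:pointwise}, and Lemma~\ref{lem:decay} applies.
\end{IEEEproof}

\section{Stability Analysis with Piecewise Linear $P$}

We now turn to the main theorem, which requires a triangulation.

\begin{assumption}
\label{as:mesh}
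The closure $\overline\Omega$ is the union of $m$-simplices
$\Omega_1,\dots,\Omega_N$, any two of which are disjoint or meet in a common
face.
\end{assumption}

Let $\xi_1,\dots,\xi_{N_0}$ be the distinct vertices of the triangulation, and
let $J_k$ be the set of indices of the vertices of $\Omega_k$. The barycentric
coordinates $\alpha_{k,p}$, $p\in J_k$, are the affine functions determined by
\[
x=\sum_{p\in J_k}\alpha_{k,p}(x)\xi_p,\qquad
1=\sum_{p\in J_k}\alpha_{k,p}(x).
\]
They are nonnegative on $\Omega_k$. We write $v_{k,p}:=\nabla\alpha_{k,p}$ for
their constant gradients. These are the vectors used in \cite{Wakaiki}. Indeed,
if $J_k=\{p_0,\dots,p_m\}$ and $D$ has the columns $\xi_{p_\ell}-\xi_{p_0}$,
then
$[\alpha_{k,p_1}\ \cdots\ \alpha_{k,p_m}]^\top=D^{-1}(x-\xi_{p_0})$. So
$v_{k,p_1},\dots,v_{k,p_m}$ are the columns of $(D^\top)^{-1}$, and $v_{k,p_0}$
is minus their sum.

\begin{assumption}
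\label{as:interp}
Matrices $B_1,\dots,B_{N_0}\in\mathbb{R}^{n\times n}$ and numbers
$\rho_1,\dots,\rho_N>0$ are given such that, for each $k$,
\[
\Big\|B(x)-\sum_{p\in J_k}\alpha_{k,p}(x)B_p\Big\|\le\rho_k
\qquad\text{a.e. }x\in\Omega\cap\Omega_k .
\]
\end{assumption}

The following statement becomes \cite[Theorem~4.6]{Wakaiki} when $\Lambda$ is
diagonal and $B_p=B(\xi_p)$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:A}, \ref{as:mesh}, and \ref{as:interp}, suppose that
there are $n\times n$ matrices $P_1,\dots,P_{N_0}\succ0$ and $\Lambda\succ0$,
matrices $\Upsilon_k,\Xi_k\in\mathbb{R}^{n\times n}$, and numbers
$\sigma_{k,p}>0$ such that
\begin{equation}
\label{eq:mainLMI}
L_{k,p}:=
\begin{bmatrix}
\Lambda-\sigma_{k,p}I_n-B_p^\top\Upsilon_k-\Upsilon_k^\top B_p
 & \Upsilon_k^\top-P_p-B_p^\top\Xi_k & \rho_kP_p & W_k\\
\star & \Xi_k+\Xi_k^\top & 0 & 0\\
\star & \star & \sigma_{k,p}I_n & 0\\
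\star & \star & \star & (A^\top P_p+P_pA-c^2\Lambda)\otimes I_m
\end{bmatrix}\succ0
\end{equation}
for all $k=1,\dots,N$ and $p\in J_k$, where
$W_k:=\sum_{s\in J_k}(P_sA)\otimes v_{k,s}^\top$. Then \eqref{eq:PDE} is
exponentially stable. The constants are given by \eqref{eq:constants}, where
$\epsilon$ is the least eigenvalue of the matrices $L_{k,p}$, and $\delta_1$,
$\delta_2$ are the least and the greatest eigenvalue of the matrices $P_p$.
\end{theorem}

\begin{IEEEproof}
1. Define $P:=\sum_{p\in J_k}\alpha_{k,p}P_p$ on $\Omega_k$. Two of these
affine functions agree at the vertices of a common face, and hence on that
face. So $P$ is continuous on $\overline\Omega$, and
$\delta_1I_n\preceq P\preceq\delta_2I_n$ by convexity. Almost every point of
$\Omega$ is interior to some $\Omega_k$, and there
$\partial_jP=\sum_{s\in J_k}(v_{k,s})_jP_s$. We claim that
\begin{equation}
\label{eq:product}
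Pu\in H^1_0,\qquad\partial_j(Pu)=(\partial_jP)u+P\partial_ju
\qquad\forall u\in H^1_0 .
\end{equation}
If $u\in C_0^\infty(\Omega)^n$, then $Pu$, extended by zero, is continuous and
piecewise smooth on every line, because a line meets each simplex in an
interval. Integration by parts along the lines parallel to the $x_j$-axis gives
the stated weak derivative. As $Pu$ has compact support in $\Omega$,
mollification shows that $Pu\in H^1_0$. Since $P$ and $\partial_jP$ are
bounded, \eqref{eq:product} extends to all $u\in H^1_0$ by density.

2. Let $u\in H^1_0$. At a.e.\ point of $\Omega\cap\Omega_k$, set
\[
y:=\sum_{p\in J_k}\alpha_{k,p}B_pu,\qquad
d:=\frac{y-Bu}{\rho_k},\qquad
\zeta:=\begin{bmatrix}u^\top&y^\top&d^\top&(\nabla u)^\top\end{bmatrix}^\top .
\]
Then $y-\rho_kd=Bu$, and $\|d\|\le\|u\|$ by Assumption~\ref{as:interp}.
Multiplying out with the help of \eqref{eq:kron}, we find for each $p\in J_k$
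that
\begin{align}
\epsilon\|u\|^2\le\zeta^\top L_{k,p}\zeta
&=r(u)+2\sum_j\big((\partial_jP)u+P_p\partial_ju\big)^\top A\partial_ju
-2(P_pu)^\top(y-\rho_kd)\notag\\
&\quad+\sigma_{k,p}\big(\|d\|^2-\|u\|^2\big)
+2(y-B_pu)^\top(\Upsilon_ku+\Xi_ky).
\label{eq:identity}
\end{align}
Here the terms containing $\partial_jP$ come from $2u^\top W_k\nabla u$.
Average \eqref{eq:identity} over $p\in J_k$ with the weights $\alpha_{k,p}$. In
the first line, $P_p$ is replaced by $P$, which gives $r(u)+2q(u,Pu)$ by
\eqref{eq:product}. In the second line, the first term is nonpositive, and the
last term averages to zero by the definition of $y$. This proves
\eqref{eq:pointwise}, and Lemma~\ref{lem:decay} applies.
\end{IEEEproof}

\begin{remark}[Comparison with the original proof]
The vector $\zeta$ combines two congruences that occur separately in
\cite{Wakaiki}, one in Lemma~4.3 and one in the last step of the proof of
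Theorem~4.6. Applying them together to the unreduced matrices $L_{k,p}$ removes
that lemma, both Schur complements, and the intermediate block matrices. In
Step~1 only $u$ is approximated, whereas \cite[Lemma~4.4]{Wakaiki} approximates
both factors of the product. Finally, \cite{Wakaiki} asserts the absolute
continuity of $V(z(t))$ and the formula for its derivative by analogy with the
unweighted case. Lemma~\ref{lem:decay} needs neither the weighted nor the
unweighted formula.
\end{remark}

\section{Example}

The freedom to choose a nondiagonal $\Lambda$ enlarges the class of systems
that can be certified. Take $\Omega=(0,\pi)$, for which the least admissible
constant is $c=1$, and
\[
A=2I_2,\qquad
B(x)\equiv\begin{bmatrix}3&1\\-4&0\end{bmatrix},\qquad
P=\begin{bmatrix}11&3\\3&2\end{bmatrix},\qquad
\Lambda=4P .
\]
With $c=1$, \eqref{eq:LMIb} holds with equality, and
$\Lambda-B^\top P-PB=2I_2$. Since $\|P\|<\tr P=13$, the LMI \eqref{eq:LMIa}
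holds with $N=1$, $B_1=B$, $\sigma_1=1$, and $\rho_1=1/13$.
Theorem~\ref{thm:constant} thus shows that the system is exponentially stable.

For these $A$ and $B$, neither \eqref{eq:LMI} nor \eqref{eq:mainLMI} is
feasible with diagonal $\Lambda$, whatever the grid. Suppose otherwise, and let
$Q$ be the value of the resulting weight at $x=\pi/2$. From \eqref{eq:LMIb}, or
from the last diagonal block of \eqref{eq:mainLMI}, we get
$4Q\succeq c^2\Lambda\succeq\Lambda$. Applying \eqref{eq:pointwise} to
functions that are constant near $\pi/2$, and using the continuity of the
weight, we also get $\Lambda\succ B^\top Q+QB$. The matrices
\[
X:=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad
Z:=BX+XB^\top=\begin{bmatrix}4&-5\\-5&8\end{bmatrix}
\]
are positive definite, and $Z$ has the same diagonal as $4X$. This leads to the
contradiction
\[
\tr(\Lambda X)>\tr(QZ)\ge\tfrac14\tr(\Lambda Z)=\tr(\Lambda X).
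\]

\section{Conclusion}

We have reproved both stability theorems of \cite{Wakaiki} from one pointwise
inequality. The LMIs give this inequality by substitution, and time averaging
converts it into exponential decay of weak solutions. The argument allows any
positive definite multiplier $\Lambda$. How much this gains on large
multi-dimensional grids remains to be tested numerically.

\end{document}
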